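\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Cof}{\operatorname{Cof}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fa}{\mathfrak{a}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\title{Global null controllability of a fluid-structure interaction problem under Navier slip boundary conditions by a force distributed on the plate}
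\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a three-dimensional Navier-Stokes fluid in a horizontally periodic layer, bounded below by a rigid wall and above by a damped elastic plate. Both walls are impermeable and carry Navier slip conditions, with or without friction. The only control is a transverse force on the plate. If this force may act on the whole plate, the system can be driven exactly to rest in any positive time, along a strong solution, from any compatible $H^1$ fluid velocity and any smooth plate data without contact. No smallness is required. If the force is confined to an arbitrary open part of the plate, the same holds for small data, even when the control starts after a delay. The linearized system has infinitely many uncontrollable modes, and both proofs are nonlinear. For large data, the plate extends thin blades into the fluid and withdraws them. Each such stroke acts approximately as an orthogonal projection on the velocity, and we conclude by alternating projections. For small data, short waves of the plate produce the missing tangential force.
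\end{abstract}

\tableofcontents

\section{Introduction}

A layer of viscous incompressible fluid lies between a rigid floor and an elastic plate. We ask whether the whole system can be brought to rest by pushing on the plate, with no actuator in the fluid. We work with the model of \cite{DT,D}, which we recall first.

Let $\omega=(\RR/L_1\mathbb Z)\times(\RR/L_2\mathbb Z)$. Points are written $x=(s,x_3)$ with $s=(x_1,x_2)\in\omega$, and $a_\parallel=(a_1,a_2)$ is the horizontal part of a vector $a$. For a displacement $\eta:\omega\to(-1,\infty)$, set
$$
\Omega(\eta)=\{0<x_3<1+\eta(s)\},\qquad \Gamma(\eta)=\{x_3=1+\eta(s)\},\qquad \Gamma_0=\{x_3=0\}.
$$
The exterior unit normal is $n$, the tangential part of a vector is $[\,\cdot\,]_{\tan}$, and $\widetilde N=(-\nabla\eta,1)$. The velocity $U$ and the pressure $P$ satisfy
\begin{equation}\label{fluid}
\partial_tU+(U\cdot\nabla)U-\nabla\cdot\TT(U,P)=0,\qquad \nabla\cdot U=0\qquad\text{in }\Omega(\eta(t)),
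\end{equation}
where $\TT(U,P)=-PI_3+2\nu D(U)$ and $D(U)$ is the symmetric gradient. The plate obeys
\begin{equation}\label{plate}
\cL\eta:=\partial_{tt}\eta+\alpha\Delta^2\eta-\delta\Delta\partial_t\eta=-\TT(U,P)|_{\Gamma(\eta)}\widetilde N\cdot e_3+v\qquad\text{in }\omega .
\end{equation}
The scalar force $v$ is the control. Let $\cT\xi$ denote the field equal to $\xi e_3$ on $\Gamma(\eta)$ and to $0$ on $\Gamma_0$. The Navier slip conditions are
\begin{equation}\label{navier}
(U-\cT\partial_t\eta)\cdot n=0,\qquad
\big[2\nu D(U)n+\beta(U-\cT\partial_t\eta)\big]_{\tan}=0\qquad\text{on }\partial\Omega(\eta(t)),
\end{equation}
with $\beta=\beta_1$ on $\Gamma_0$ and $\beta=\beta_2$ on $\Gamma(\eta)$. Throughout the paper, the constants satisfy
$$
\nu,\alpha,\delta>0,\qquad \beta_1,\beta_2\geq0 .
$$
The initial conditions are
\begin{equation}\label{init}
U(0)=U^0,\qquad \eta(0)=\eta^0,\qquad \partial_t\eta(0)=\eta^1 .
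\end{equation}
The volume is conserved, so we take $\eta(t)$ in the space $L^2_0(\omega)$ of functions with zero mean. The mean of \eqref{plate} then fixes the additive constant in the pressure. We always assume
\begin{equation}\label{comp}
\eta^0,\eta^1\in L^2_0(\omega),\quad 1+\eta^0>0,\quad \nabla\cdot U^0=0,\quad (U^0-\cT\eta^1)\cdot n=0\ \text{ on }\partial\Omega(\eta^0).
\end{equation}

To define solutions, we pass to the flat layer $\Omega=\Omega(0)$, with top $\Gamma_1=\{x_3=1\}$, through
\begin{equation}\label{chg}
X(t,s,x_3)=\big(s,(1+\eta(t,s))x_3\big),\qquad u=(\Cof\nabla X)^*\,U\circ X,\qquad p=P\circ X .
\end{equation}
Let $\cX_T$ be the space of triples $(u,p,\eta)$ such that
\begin{gather*}
u\in L^2(0,T;H^2(\Omega))\cap C([0,T];H^1(\Omega))\cap H^1(0,T;L^2(\Omega)),\qquad p\in L^2(0,T;H^1(\Omega)),\\
\eta\in L^2(0,T;H^4(\omega))\cap C([0,T];H^3)\cap H^1(0,T;H^2)\cap C^1([0,T];H^1)\cap H^2(0,T;L^2_0),
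\end{gather*}
with the sum of these norms. A \emph{strong solution} on $[0,T]$ is a solution with $1+\eta>0$ and $(u,p,\eta)\in\cX_T$. Its state is $W=(u,\eta,\partial_t\eta)$, and $W^0=W(0)$. The state spaces are
\begin{gather*}
\HH=\big\{(u,\eta_1,\eta_2)\in L^2(\Omega)^3\times(H^2\cap L^2_0)(\omega)\times L^2_0(\omega)\ ;\ \nabla\cdot u=0,\ (u-\cT\eta_2)\cdot n=0\big\},\\
\VV=\HH\cap\big(H^1(\Omega)^3\times H^3(\omega)\times H^1(\omega)\big).
\end{gather*}
We give $\HH$ the energy norm $(\|u\|^2+\alpha\|\Delta\eta_1\|^2+\|\eta_2\|^2)^{1/2}$. A norm without subscript is a spatial $L^2$ norm.

Our main result has no smallness assumption on the data and no lower bound on the time.

\begin{Theorem}\label{thmG}
Let $T>0$, $\eta^0,\eta^1\in C^\infty(\omega)$ and $U^0\in H^1(\Omega(\eta^0))^3$ satisfy \eqref{comp}. There exists $v\in L^2((0,T)\times\omega)$ such that \eqref{fluid}--\eqref{init} has a strong solution on $[0,T]$ with
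\begin{equation}\label{rest}
U(T)=0,\qquad \eta(T)=0,\qquad \partial_t\eta(T)=0 .
\end{equation}
\end{Theorem}

Near the rest state, an arbitrarily small part of the plate is enough.

\begin{Theorem}\label{thmL}
Let $\omega_0\subset\omega$ be open and nonempty, $T>t_0\geq0$ and $0<\gamma<1/2$. There exists $\rho_0>0$ with the following property. If $W^0\in\VV$ and $\|W^0\|_\VV\leq\rho_0$, there is a control $v$, vanishing outside $(t_0,T)\times\omega_0$, with
$$
\|v\|_{L^2((0,T)\times\omega)}\leq\|W^0\|_\VV^{\gamma},
$$
such that \eqref{fluid}--\eqref{init} has a strong solution on $[0,T]$ satisfying \eqref{rest}. This statement is false for every $\gamma>1/2$, even when $\omega_0=\omega$.
\end{Theorem}

\begin{Remark}
Neither theorem holds for the linearized system, which has infinitely many modes on which $v$ has no effect (Lemma \ref{unc}). Both theorems cover frictionless walls, $\beta_1=\beta_2=0$, which exert no tangential force on the fluid. The control of Theorem \ref{thmL} is computed from $W^0$ alone and vanishes before $t_0$. It therefore respects the delay constraint of \cite{D}, although it is an open-loop control.
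\end{Remark}

\begin{Remark}
Theorem \ref{thmG} also holds for the undamped plate $\delta=0$, since the term $\delta\Delta\partial_t\eta\in L^2((0,T)\times\omega)$ can be moved into $v$. Its proof uses very steep deformations and gives no useful bound on $v$. We do not know whether large data can be controlled by a localized force, and we do not treat targets other than the rest state.
\end{Remark}

Controlling a viscous fluid through an elastic wall is a problem considered by Lions and Zuazua \cite{LZ} and by Osses and Puel \cite{OP}. For linear models, they related approximate controllability to a unique continuation property for the Stokes system which depends on the geometry. Raymond \cite{R} stabilized the two-dimensional fluid-beam system near rest by a force on the whole beam. With a control on the fluid boundary, local stabilization around stationary states is studied by Badra and Takahashi \cite{BT} and, for the present model with a delay, by Djebour \cite{D}. For exact controllability, the closest results are those of Buffe and Takahashi; see \cite{BuT} and the account in \cite[Section 1.4]{BDZ}. They are local and two-dimensional, and they use a control inside the fluid. To our knowledge, null controllability of a Navier-Stokes fluid coupled with a plate equation was not known with a control on the plate alone, nor for large data with any control.

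Much more is known in a fixed domain. Small-time global controllability under Navier conditions was proved in \cite{CMS}, and with strong solutions in \cite{LSZ}. It has recently been obtained with no-slip walls \cite{HLZ}, and with one scalar control \cite{LLWZ,HLZZ}. These works use a body force, a flux through the boundary or a prescribed tangential velocity. None of these is available in \eqref{fluid}--\eqref{navier}.

Our global argument uses the shape of the domain instead. The plate extends a fine periodic array of thin vertical blades almost down to the floor, then withdraws them. Only the tips of the blades move appreciably. As a point has zero capacity in the plane, this supplies almost no energy to the fluid. We show that such a stroke approximately projects the velocity onto the solenoidal fields parallel to the blades. Alternating two orientations drives the velocity to zero, by a theorem of von Neumann \cite{vN}. The solution remains strong because the translations preserving the array provide uniform estimates, in the spirit of the anisotropic estimates of \cite{CDGG}.

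The local argument rests on the observation of Taylor \cite{T} that a transversally waving sheet drives a mean tangential flow at second order. Recovering missing directions through the nonlinearity is a known strategy for fluids \cite{CL,CE}. A scheme like ours, with oscillating controls of square-root size and a superlinear iteration, appears in \cite[Section 3]{HLZZ} for fixed walls. The new point is that the oscillations are those of a free boundary, which is left uncontrolled outside $\omega_0$.

Section \ref{s2} collects the well-posedness results. In Section \ref{s3} we control the linear system with the help of a fictitious tangential stress. In Section \ref{s4} we replace this stress by waves and prove Theorem \ref{thmL}. Section \ref{s5} reduces Theorem \ref{thmG} to a flat plate. Section \ref{s6} constructs the blades and ends the proof.

\section{Change of variables}\label{s2}

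The transformation \eqref{chg} preserves incompressibility and the flux through the boundary. It turns \eqref{fluid}--\eqref{navier} into a perturbation of the linear system
\begin{equation}\label{lin}
\left\{
\begin{array}{rl}
\partial_tu-\nabla\cdot\TT(u,p)=f,\quad \nabla\cdot u=0&\text{in }\Omega,\\
\cL\eta=-\TT_{33}(u,p)|_{\Gamma_1}+v&\text{in }\omega,\\
(u-\cT\partial_t\eta)\cdot n=0,\quad [2\nu D(u)n+\beta u]_{\tan}=g&\text{on }\partial\Omega .
\end{array}\right.
\end{equation}
Let $\mathcal Y_T$ be the space of data $(f,g,v)$ with $f,v$ square integrable in space and time, and $g$ tangent and in $L^2(0,T;H^{1/2}(\partial\Omega))\cap H^{1/4}(0,T;L^2(\partial\Omega))$.

\begin{Proposition}[\cite{DT}, {\cite[Sections 3 and 4]{D}}]\label{wp}
Let $T>0$.
\begin{itemize}
\item[(i)] With zero sources, \eqref{lin} defines an analytic semigroup of contractions $e^{tA}$ on $\HH$. We have $\mathcal D(A)\hookrightarrow H^2\times H^4\times H^2$ and $[\HH,\mathcal D(A)]_{1/2}=\VV$. For $W^0\in\VV$ and $(f,g,v)\in\mathcal Y_T$, system \eqref{lin} has a unique solution in $\cX_T$, of norm at most $C(\|W^0\|_\VV+\|(f,g,v)\|_{\mathcal Y_T})$.
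\item[(ii)] If $\rho=\|W^0\|_\VV+\|v\|_{L^2((0,T)\times\omega)}$ is small, then \eqref{fluid}--\eqref{init} has a unique strong solution on $[0,T]$. It lies within $C\rho^2$, in $\cX_T$, of the solution of \eqref{lin} with the same $W^0,v$ and with $f=0$, $g=0$.
\end{itemize}
\end{Proposition}

Part (ii) is the contraction argument of these papers: on the ball of radius $\rho$ in $\cX_T$, the nonlinear terms are $O(\rho^2)$ in $\mathcal Y_T$, with Lipschitz constant $O(\rho)$.

When $v$ acts on all of $\omega$, we can prescribe $\eta$. A \emph{motion} is a smooth function $\eta$ on $[0,T_1]\times\omega$ with zero spatial mean and $1+\eta>0$. If $(U,P)$ is a strong solution of the fluid problem \eqref{fluid}, \eqref{navier} for a given motion, then \eqref{plate} defines a control $v\in L^2((0,T_1)\times\omega)$.

We use two classical facts about this fluid problem. First, a compatible $H^1$ datum generates a unique strong solution, which continues as long as its $H^1$ norm stays bounded. Second, if $\eta$ does not depend on time, this solution is smooth up to the boundary for $t>0$. They follow in the usual way from maximal regularity and elliptic regularity for the Stokes system with Navier conditions \cite{S,BdV}; see also \cite{DT,LSZ}.

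The \emph{potential flow} of a motion is $\nabla q$, where $\Delta q=0$ and $(\nabla q-\cT\partial_t\eta)\cdot n=0$. It solves \eqref{fluid} for every viscosity, with pressure $-\partial_tq-|\nabla q|^2/2$. We also set
$$
\fa(w,\phi)=2\nu\int_{\Omega(\eta)}D(w):D(\phi)+\int_{\partial\Omega(\eta)}\beta\,w\cdot\phi .
$$

\begin{Lemma}\label{H1}
Let $\eta$ be a motion with $T_1\leq2$, and let $0<\mu\leq1$. Let $U$ be a strong solution of \eqref{fluid}, \eqref{navier}, with $\nu$ replaced by $\mu\nu$ in \eqref{fluid} only. Let $(U^a,P^a)$ be smooth, with $\nabla\cdot U^a=0$ and $(U^a-\cT\partial_t\eta)\cdot n=0$. Denote by $\cR$ and $g$ its residuals in the momentum equation and in the tangential condition. Regard $g$ as a function of $(t,s)$ on each wall, and put $[g]=\|g\|_{L^\infty(C^1)}+\|\partial_tg\|_{L^1(C^0)}$. Then $y=\|U-U^a\|_{H^1}^2$ satisfies
\begin{equation}\label{H1est}
\sup_{[0,t]}y\leq C\Big(y(0)+[g]^2+\int_0^t\big(\mu^{-1}\|\cR\|^2+\mu^{-1}y+\mu^{-3}y^3\big)\Big).
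\end{equation}
Apart from the physical parameters, $C$ depends only on $\min(1+\eta)$ and on bounds for $\|(\eta,\partial_t\eta)(t)\|_{C^4}$ and $\|U^a(t)\|_{W^{1,\infty}}$.

Moreover, if $\eta$ does not depend on $x_2$, the solution continues as long as
\begin{equation}\label{crit}
\int_0^t\|U\|^4_{L^\infty_{x_2}L^4_{x_1,x_3}}\quad\text{stays bounded.}
\end{equation}
\end{Lemma}

\begin{proof}
The field $w=U-U^a$ is solenoidal and tangent. It solves $\partial_tw-\mu\nabla\cdot\TT(w,\pi)=f$ with tangential datum $-g$, where
$$
f=-\cR-(U^a\cdot\nabla)w-(w\cdot\nabla)U^a-(w\cdot\nabla)w .
$$
Transform $w$ by \eqref{chg}, differentiate in time, and transform back. The resulting field $\dot w$ is solenoidal and tangent, and $|\dot w-\partial_tw|\leq C(|w|+|\nabla w|)$. In the transformed variables, the coefficients of $\fa$ and their time derivatives are bounded. Testing the equation with $\dot w$, after a regularization in time, therefore gives
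$$
\tfrac12\|\dot w\|^2+\mu\frac{d}{dt}\Big(\tfrac12\fa(w,w)+\int_{\partial\Omega(\eta)}g\cdot w\Big)\leq C(\|f\|^2+y)+C\mu\big(\|g\|_{C^0}+\|\partial_tg\|_{C^0}\big)y^{1/2}.
$$
We combine this with $\frac d{dt}\|w\|^2\leq\|\dot w\|^2+Cy$, with Korn's inequality, and with the Stokes estimate $\|w\|_{H^2}\leq C(\mu^{-1}\|\partial_tw-f\|+y^{1/2}+\|g\|_{C^1})$. We obtain
$$
\sup_{[0,t]}y+\mu\int_0^t\|w\|_{H^2}^2\leq C\Big(y(0)+[g]^2+\mu^{-1}\int_0^t\big(\|\cR\|^2+y+\|(w\cdot\nabla)w\|^2\big)\Big).
$$
Since $\|(w\cdot\nabla)w\|^2\leq Cy^{3/2}\|w\|_{H^2}$, this yields \eqref{H1est}. For the last assertion take $U^a=\nabla q$. Ladyzhenskaya's inequality on the sections $x_2=\text{const}$ gives
$$
\|(w\cdot\nabla)w\|^2\leq C\|w\|^2_{L^\infty_{x_2}L^4_{x_1,x_3}}\,y^{1/2}\|w\|_{H^2},
$$
and Gronwall's lemma bounds $y$.
\end{proof}

\section{Controllability of the linear system}\label{s3}

Let $\Pi_K$ be the projection on the Fourier modes $e^{ik\cdot s}$ with $|k|\leq K$. It commutes with \eqref{lin}. An \emph{adjoint state} is a solution $\Phi=(\phi,\xi,\partial_t\xi)$, with pressure $r$, of
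\begin{equation}\label{adj}
\left\{
\begin{array}{rl}
\partial_t\phi+\nabla\cdot\TT(\phi,r)=0,\quad\nabla\cdot\phi=0&\text{in }\Omega,\\
\partial_{tt}\xi+\alpha\Delta^2\xi+\delta\Delta\partial_t\xi=\TT_{33}(\phi,r)|_{\Gamma_1}&\text{in }\omega,\\
(\phi-\cT\partial_t\xi)\cdot n=0,\quad[2\nu D(\phi)n+\beta\phi]_{\tan}=0&\text{on }\partial\Omega .
\end{array}\right.
\end{equation}
Reversing time and the sign of $\xi$ gives back \eqref{lin} without sources. If $W$ solves \eqref{lin} with $f=0$, Green's formula gives
\begin{equation}\label{dual}
\frac d{dt}\langle W,\Phi\rangle_\HH=\int_\omega v\,\partial_t\xi+\int_{\partial\Omega}g\cdot\phi .
\end{equation}
In particular $\Phi(t)=e^{(t_1-t)A^*}\Phi(t_1)$.

\begin{Lemma}\label{unc}
There are infinitely many independent $\Phi_0\in\mathcal D(A)$, each with a number $\lambda\geq0$, such that every solution of \eqref{lin} with $f=0$, $g=0$ satisfies $\langle W(t),\Phi_0\rangle_\HH=e^{-\lambda t}\langle W^0,\Phi_0\rangle_\HH$, whatever $v$ is.
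\end{Lemma}

\begin{proof}
Let $-\nu\varphi''=\lambda\varphi$ on $(0,1)$, with $\nu\varphi'(0)=\beta_1\varphi(0)$ and $\nu\varphi'(1)=-\beta_2\varphi(1)$. Then $\phi=e^{\lambda t}\varphi(x_3)e_1$, $r=0$, $\xi=0$ solves \eqref{adj}. Apply \eqref{dual}.
\end{proof}

\begin{Remark}
The fields $\varphi(x_3)\cos(k\cdot s)(-k_2,k_1,0)$ give such modes at every frequency $k\neq0$. All these modes have zero normal stress on $\Gamma_0$. So, for $\beta_1=0$, they are also invisible to the scalar boundary control of \cite[Remark 1.2]{D}, and that case cannot be settled by linearization at rest. We use \cite{D} only for well-posedness.
\end{Remark}

\begin{Lemma}\label{reg}
There are $c,C>0$ such that, for all large $K$,
\begin{equation}\label{high}
\|e^{tA}(\Id-\Pi_K)\|_{\mathcal L(\HH)}\leq2e^{-cK^2t}\qquad(t\geq0).
\end{equation}
Moreover, if $0<\tau\leq1$ and $\Phi$ is an adjoint state with $\Phi(3\tau)\in\Pi_K\HH$, then
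\begin{equation}\label{adjreg}
\|(\phi,r)\|_{C^4([0,2\tau]\times\overline\Omega)}\leq C(K/\tau)^C\|\Phi(3\tau)\|_\HH .
\end{equation}
\end{Lemma}

\begin{proof}
On the range of $\Id-\Pi_K$ we have $K^2\|W\|_\HH\leq C\|W\|_{\mathcal D(A)}$. By analyticity, the left side of \eqref{high} is at most $C(1+t^{-1})K^{-2}$. This is at most $1/2$ for $t=4C/K^2$ and $K$ large, and we iterate.

Analyticity also bounds each time derivative of $(\phi,r)$ in $H^2\times H^1$ by a power of $1/\tau$. A horizontal derivative costs a factor $K$. The vertical derivatives follow by induction from $\Delta r=0$ and $\nu\Delta\phi=\nabla r-\partial_t\phi$.
\end{proof}

We now add a tangential stress above $\omega_0$. The next proof combines the flatness method \cite{MRR} with the frequency localization of \cite{LR}.

\begin{Proposition}\label{lincon}
Let $0<\tau\leq1$, $K\geq1$ and $\|W^0\|_\VV\leq1$. There exist real functions $v^0,a,b_1,b_2\in C_c^\infty((0,\tau)\times\omega_0)$ with
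$$
\|(v^0,a,b_1,b_2)\|_{C^m}\leq\exp\big(C_m(K+\tau^{-2})\big)\qquad\text{for every }m,
$$
such that the solution of \eqref{lin} with $f=0$, $v=v^0$, $g=(ab_1,ab_2,0)$ on $\Gamma_1$ and $g=0$ on $\Gamma_0$ satisfies $\Pi_KW(\tau)=0$. The constants $C_m$ do not depend on $\tau,K,W^0$.
\end{Proposition}

\begin{proof}
We may assume $W^0=\Pi_KW^0=(u^0,\eta^0,\eta^1)$. Let $(u,p,\eta)$ be the solution without sources.

\emph{A primitive in time.} Solve $\nabla\cdot\TT(z^0,q^0)=u^0$, $\nabla\cdot z^0=0$, $\int_\Omega q^0=0$, with $z^0=\eta^0e_3$ on $\Gamma_1$ and the Navier conditions on $\Gamma_0$. Put $(z,q)=(z^0,q^0)+\int_0^t(u,p)$. Then $(z,q)$ solves the evolution Stokes system with the Navier conditions on $\Gamma_0$. Moreover $\partial_tz=u$ and $z_3|_{\Gamma_1}=\eta$.

For $|k|\leq K$, let $Y(t,x_3)\in\mathbb C^6$ be the $k$-th Fourier coefficient of $(z_\parallel,\partial_3z_\parallel,z_3,q)$. Analyticity gives $|\partial_t^jY|\leq(C/t)^{j+1}j!$ for $0<t\leq1$. On this mode, the Stokes system reads
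$$
\nu\partial_3^2z_\parallel=(\partial_t+\nu|k|^2)z_\parallel+ikq,\qquad
\partial_3z_3=-ik\cdot z_\parallel,\qquad
\partial_3q=-(\partial_t+\nu|k|^2)z_3-i\nu k\cdot\partial_3z_\parallel .
$$
Write it as $\partial_3Y=M(\partial_t)Y$. Let $\lambda\in\mathbb C$ and $\varrho=1+|k|+|\lambda|^{1/2}$. In the variables $(\varrho z_\parallel,\partial_3z_\parallel,\varrho z_3,q)$, the matrix $M(\lambda)$ has norm at most $C\varrho$. Hence $|M(\lambda)^j|\leq\varrho(C\varrho)^j$. Cauchy's estimate on the circle $|\lambda|=j^2$ then gives, for $0\leq x_3\leq1$,
$$
e^{x_3M(\lambda)}=\sum_{j\geq0}E_j(x_3)\lambda^j,\qquad |E_j|\leq e^{C(K+j)}/j!^2 .
$$

\emph{Cutting off the data on $\Gamma_0$.} Fix $\vartheta$ of Gevrey class $3/2$, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Set
$$
\widetilde Y(t,x_3)=\sum_{j\geq0}E_j(x_3)\,\partial_t^j\big(\vartheta(t/\tau)Y(t,0)\big).
$$
Since $\sum_j(C/\tau)^jj!^{-1/2}\leq e^{C'/\tau^2}$, the series converges with all its derivatives, and its $C^m$ norm on $[\tau/4,\tau]\times[0,1]$ is at most $e^{C_m(K+\tau^{-2})}$. It solves $\partial_3\widetilde Y=M(\partial_t)\widetilde Y$, satisfies the Navier conditions at $x_3=0$, and vanishes for $t\geq2\tau/3$.

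For $0<t<\tau/3$ we have $\widetilde Y=Y$. Indeed, the difference is analytic in $t$ and vanishes at $x_3=0$. The polynomial $M^j$ has degree at most $(j+1)/2$. Integrating the equation $j$ times in $x_3$ thus bounds the difference, locally in $t$, by $C^j\lceil(j+1)/2\rceil!/j!$, which tends to $0$.

Summing over $k$ gives a real pair $(\widetilde z,\widetilde q)$. The triple $(\partial_t\widetilde z,\partial_t\widetilde q,\widetilde z_3|_{\Gamma_1})$ equals $(u,p,\eta)$ for $t<\tau/3$ and vanishes for $t>2\tau/3$. It solves \eqref{lin} with $f=0$, with $g=0$ on $\Gamma_0$, and with residuals $\widetilde v$ in the plate equation and $\widetilde g$ on $\Gamma_1$. These residuals have frequencies $|k|\leq K$, are supported in $[\tau/3,2\tau/3]$, and obey the required bounds.

\emph{Localization.} Fix a nonzero real $\chi\in C_c^\infty(\omega_0)$. The spectral inequality \cite{LR,LeZ} states that $\|\varphi\|\leq e^{CK}\|\chi\varphi\|$ for $\varphi\in\Pi_KL^2(\omega)$. So $\mathcal G=\Pi_K\chi^2$ is invertible on this space, with $\|\mathcal G^{-1}\|\leq e^{CK}$. Take $\vartheta_1\in C_c^\infty(0,1)$ equal to $1$ on $[1/3,2/3]$, and set
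$$
v^0=\chi^2\mathcal G^{-1}\widetilde v,\qquad a=\vartheta_1(t/\tau)\chi,\qquad b_i=\chi\mathcal G^{-1}\widetilde g_i .
$$
Then $\Pi_Kv^0=\widetilde v$ and $\Pi_K(ab_i)=\widetilde g_i$, which proves the claim.
\end{proof}

\section{Waves on the plate}\label{s4}

We first derive a nonlinear form of \eqref{dual}. It shows that a vertical stress $S$ on an inclined plate acts as the tangential stress $-S\nabla\eta$.

\begin{Lemma}\label{nld}
Let $(U,P,\eta)$ be a strong solution on $[0,t_1]$ with $|\eta|+|\nabla\eta|\leq1/2$, and put $S=v-\cL\eta$. Let $\Phi$ be a smooth adjoint state and $\Lambda=\|(\phi,r)\|_{C^4([0,t_1]\times\overline\Omega)}$. Then
$$
\Big|\big[\langle W,\Phi\rangle_\HH\big]_0^{t_1}-\int_0^{t_1}\!\!\int_\omega\big(v\,\partial_t\xi-S\,\nabla\eta\cdot\phi_\parallel|_{\Gamma_1}\big)\Big|\leq C\Lambda\big(\|W(0)\|_\VV^2+\|W(t_1)\|_\VV^2+\mathcal Q\big),
$$
where
$$
\mathcal Q=\int_0^{t_1}\big(\|u\|^2+\|u\|^2_{L^2(\Gamma_1)}+\|\eta\|_{H^1}^2+\|S\|\,\|\eta\|\big)\,dt .
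$$
\end{Lemma}

\begin{proof}
Extend $\phi_\parallel$ and $r$ to $0\leq x_3\leq2$, and put $\phi_3=-\int_0^{x_3}(\partial_1\phi_1+\partial_2\phi_2)$. The extension is solenoidal, with $C^3$ norm at most $C\Lambda$. The formulas of Reynolds and Green give
\begin{multline*}
\frac d{dt}\int_{\Omega(\eta)}U\cdot\phi=\int_{\Omega(\eta)}U\cdot\big(\partial_t\phi+\nabla\cdot\TT(\phi,r)+(U\cdot\nabla)\phi\big)\\
+\int_\omega\big(\TT(U,P)\widetilde N\cdot\phi-\TT(\phi,r)\widetilde N\cdot U\big)\big|_{\Gamma(\eta)},
\end{multline*}
the terms on $\Gamma_0$ having cancelled. The function $\partial_t\phi+\nabla\cdot\TT(\phi,r)$ vanishes for $x_3\leq1$, so it is $O(\Lambda|\eta|)$ in $\Omega(\eta)$. The volume integral is thus $O(\Lambda(\|u\|^2+\|\eta\|^2))$.

On $\Gamma(\eta)$, decompose $\phi=(\phi\cdot\widetilde N)e_3+\sum_{i=1}^2\phi_i(e_i+\partial_i\eta\,e_3)$. The vectors $e_i+\partial_i\eta\,e_3$ are tangent. Also $S=\TT(U,P)\widetilde N\cdot e_3$ and $\partial_t\eta=U\cdot\widetilde N$. The boundary conditions in \eqref{navier} and \eqref{adj} therefore yield
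\begin{align*}
\TT(U,P)\widetilde N\cdot\phi&=S\big(\partial_t\xi-\nabla\eta\cdot\phi_\parallel|_{\Gamma_1}\big)-\beta_2U_\parallel\cdot\phi_\parallel|_{\Gamma_1}+O(\Lambda e),\\
\TT(\phi,r)\widetilde N\cdot U&=\TT_{33}(\phi,r)|_{\Gamma_1}\,\partial_t\eta-\beta_2U_\parallel\cdot\phi_\parallel|_{\Gamma_1}+O(\Lambda e),
\end{align*}
with $e=|S||\eta|+|U|(|\eta|+|\nabla\eta|)$. The two plate equations give
$$
\frac d{dt}\int_\omega(\partial_t\eta\,\partial_t\xi+\alpha\Delta\eta\,\Delta\xi)=\int_\omega\big((v-S)\partial_t\xi+\TT_{33}(\phi,r)|_{\Gamma_1}\partial_t\eta\big).
$$
We add these identities and integrate in time. At the endpoints, $\int_{\Omega(\eta)}U\cdot\phi=\int_\Omega(\nabla X\,u)\cdot(\phi\circ X)$ differs from $\int_\Omega u\cdot\phi$ by $O(\Lambda\|u\|\|\eta\|_{H^1})$.
\end{proof}

Fix $0<\theta\leq1/16$. For small $\eps>0$, set
$$
\ell=|\log\eps|,\qquad \tau=\ell^{-1/4},\qquad K=\ell^{3/4},\qquad N=\lceil\eps^{-\theta}\rceil .
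$$
In the rest of this section, $x\lesssim y$ and $x=O(y)$ mean $|x|\leq e^{C\ell^{3/4}}y$, with $C$ independent of $\eps$ and $W^0$. The factor $e^{C\ell^{3/4}}$ grows more slowly than any positive power of $N$.

Let $\|W^0\|_\VV\leq\eps$. Proposition \ref{lincon}, applied to $W^0/\eps$, gives $v^0$, $a$ and $b=(b_1,b_2)$, which are $O(1)$ in each fixed $C^m$ norm. With $k_i=2\pi N/L_i$, define
$$
\zeta_i=\frac{a\cos(k_ix_i)\cos(Nt)+b_i\sin(k_ix_i)\sin(Nt)}{k_i\sqrt{\nu N}},\qquad\zeta=\zeta_1+\zeta_2,\qquad v_N=\cL\zeta .
$$
Then $v_N\in C_c^\infty((0,\tau)\times\omega_0)$. Let $(u_N,p_N,\eta_N)$ solve \eqref{lin} on $(0,1)$ with zero initial state, $f=0$, $g=0$ and $v=v_N$. Let $W_N$ be its state and $S_N=v_N-\cL\eta_N$. We write $\|\cdot\|_2$ for $L^2$ norms in space and time.

\begin{Lemma}\label{wave}
We have
\begin{gather}
\|v_N\|_2+\|(u_N,p_N,\eta_N)\|_{\cX_1}\lesssim N^{5/2},\qquad \|\Pi_Kv_N\|_2+\|W_N(2\tau)\|_\VV\lesssim\eps,\label{w1}\\
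\|u_N\|_2+\|u_N|_{\Gamma_1}\|_2+\|\nabla\eta_N\|_2+N\|\eta_N\|_2+N^{-1}\|S_N\|_2\lesssim N^{-1/2},\label{w2}
\end{gather}
and, for $\varphi\in C^1([0,2\tau]\times\omega)^2$,
\begin{equation}\label{w3}
\Big|\int_0^{2\tau}\!\!\int_\omega(S_N\nabla\eta_N+ab)\cdot\varphi\Big|\lesssim N^{-1/2}\|\varphi\|_{C^1}.
\end{equation}
\end{Lemma}

\begin{proof}
The first bound in \eqref{w1} follows from Proposition \ref{wp}. Let $K_N=\frac12\min(k_1,k_2)$, which exceeds $K$ for small $\eps$. The amplitudes are smooth, so $\Pi_{K_N}\zeta=O(N^{-m})$ in $C^4$ for every fixed $m$. We take $m\geq1/\theta$ and discard this negligible part. All functions then have frequencies $|k|>K_N$. After time $\tau$ the evolution is free, and \eqref{high} gives the second bound in \eqref{w1}.

Let $\vartheta$ be smooth, equal to $0$ near $0$ and to $1$ on $[1/2,1]$. For $k\neq0$ put
$$
\varphi_k(x_3)=\vartheta(x_3)\big(1+|k|(1-x_3)\big)e^{|k|(x_3-1)},\qquad
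\psi_k=e^{ik\cdot s}\Big(\frac{ik}{|k|^2}\varphi_k',\varphi_k\Big),\qquad
\pi_k=-2\nu|k|e^{ik\cdot s+|k|(x_3-1)} .
$$
The field $\psi_k$ is solenoidal and vanishes near $\Gamma_0$. A direct computation gives
$$
\psi_k=e^{ik\cdot s}e_3,\qquad\TT(\psi_k,\pi_k)e_3=2\nu|k|e^{ik\cdot s}e_3\qquad\text{on }\Gamma_1 .
$$
Also $\nabla\cdot\TT(\psi_k,\pi_k)$ vanishes for $x_3>1/2$ and is exponentially small in $|k|$ elsewhere. Finally, $\|\psi_k\|\leq C|k|^{-1/2}$ and $\|\psi_k\|_{H^2}\leq C|k|^{3/2}$.

Set $(u^a,p^a)=\sum_k\partial_t\widehat\zeta(t,k)(\psi_k,\pi_k)$ and $|\nabla|=(-\Delta)^{1/2}$ on $\omega$. The triple $(u^a,p^a,\zeta)$ solves \eqref{lin} with $g=0$, $\|f\|_2\lesssim1$ and $v=v_N+2\nu|\nabla|\partial_t\zeta$. The last term is $O(N^{1/2})$ in $L^2$. By Proposition \ref{wp}, this triple differs from $(u_N,p_N,\eta_N)$ by $O(N^{1/2})$ in $\cX_1$. Since all frequencies exceed $K_N$, we deduce
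$$
\|\eta_N-\zeta\|_{L^2(H^1)}\lesssim N^{-5/2},\qquad \big\|S_N-2\nu|\nabla|\partial_t\zeta\big\|_2\lesssim1,\qquad\|u_N\|_{L^2(H^2)}\lesssim N .
$$
For the second bound we used that the stress has its trace in $H^{1/2}$. The velocity has its trace in $H^{3/2}$, and \eqref{w2} follows.

As $\big||k\pm k_ie_i|-k_i\big|\leq|k|$, the operator $|\nabla|$ acts on $\partial_t\zeta_i$ as multiplication by $k_i$, up to $O(N^{-1/2})$. Hence, in $L^2$,
\begin{align*}
S_N&=2\sqrt{\nu N}\sum_{j=1}^2\big(-a\cos(k_jx_j)\sin(Nt)+b_j\sin(k_jx_j)\cos(Nt)\big)+O(1),\\
\partial_i\eta_N&=\frac1{\sqrt{\nu N}}\big(-a\sin(k_ix_i)\cos(Nt)+b_i\cos(k_ix_i)\sin(Nt)\big)+O(N^{-3/2}).
\end{align*}
The product of the leading terms is $-ab_i$ plus terms oscillating at a frequency of order $N$ in $t$, $x_1$ or $x_2$. One integration by parts gives \eqref{w3}.
\end{proof}

\begin{Proposition}\label{step}
If $\eps$ is small enough and $\|W^0\|_\VV\leq\eps$, the control $v=\eps v^0+\sqrt\eps\,v_N$ gives a strong solution with
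$$
\|v\|_2+\|(u,p,\eta)\|_{\cX_{4\tau}}\leq\eps^{1/2-3\theta},\qquad\|W(4\tau)\|_\VV\leq\eps^{1+\theta/4}.
$$
\end{Proposition}

\begin{proof}
We apply Proposition \ref{wp} on $(0,1)$, with $\rho\lesssim\sqrt\eps N^{5/2}$. This gives the first bound, and also
\begin{equation}\label{exp}
(u,p,\eta)=\sqrt\eps\,(u_N,p_N,\eta_N)+O(\eps N^5)\ \text{ in }\cX_1,\qquad S=\sqrt\eps\,S_N+O(\eps N^5)\ \text{ in }L^2 .
\end{equation}
By \eqref{w1}, $\|W(2\tau)\|_\VV\lesssim\eps N^5$.

Let $\Phi$ be an adjoint state with $\Phi(3\tau)\in\Pi_K\HH$ of norm one. We use Lemma \ref{nld} with $t_1=2\tau$; here $\Lambda\lesssim1$ by \eqref{adjreg}. Substituting \eqref{exp} in its quadratic terms produces an error $O(\eps^{3/2}N^{15/2})$, which is $O(\eps N^{-1/2})$ because $\theta\leq1/16$. Thus \eqref{w2} gives $\mathcal Q\lesssim\eps N^{-1/2}$. The contribution of $\sqrt\eps\,v_N\partial_t\xi$ is $O(\eps^{3/2})$ by \eqref{w1}. With \eqref{w3}, we obtain
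$$
\langle W(2\tau),\Phi(2\tau)\rangle_\HH=\langle W^0,\Phi(0)\rangle_\HH+\eps\int_0^{\tau}\!\!\int_\omega\big(v^0\partial_t\xi+ab\cdot\phi_\parallel|_{\Gamma_1}\big)+O(\eps N^{-1/2}).
$$
The first two terms on the right cancel, by \eqref{dual} and Proposition \ref{lincon}. Therefore $\|\Pi_Ke^{\tau A}W(2\tau)\|_\HH\lesssim\eps N^{-1/2}$.

The other modes are $O(\eps^2)$ by \eqref{high}, since $K^2\tau=\ell^{5/4}$. Analyticity then gives $\|e^{2\tau A}W(2\tau)\|_\VV\lesssim\eps N^{-1/2}$. By Proposition \ref{wp}(ii), started at time $2\tau$, this vector differs from $W(4\tau)$ by $O(\eps^2N^{10})$. Hence $\|W(4\tau)\|_\VV\lesssim\eps^{1+\theta/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thmL}}

Assume $W^0\neq0$ and choose $\theta$ with $1/2-3\theta>\gamma$. Take $v=0$ on $(0,t_0)$. By Proposition \ref{wp}, $\|W(t_0)\|_\VV\leq\eps_0:=C\|W^0\|_\VV$. Apply Proposition \ref{step} repeatedly, with $\eps_{j+1}=\eps_j^{1+\theta/4}$. For small $\rho_0$, the total duration and cost satisfy
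$$
\sum_j4|\log\eps_j|^{-1/4}=C_\theta|\log\eps_0|^{-1/4}<T-t_0,\qquad\sum_j\eps_j^{1/2-3\theta}\leq\|W^0\|_\VV^\gamma .
$$
The norms of the pieces are summable, and their states match at the junctions. They form a strong solution whose state tends to $0$ in $\VV$ before time $T$. We extend it by zero.

Now let $\gamma>1/2$ and $W^0=\eps\Phi_0$, with $\Phi_0$ as in Lemma \ref{unc}. If $\|v\|_2\leq\|W^0\|_\VV^\gamma$, Proposition \ref{wp}(ii) gives $\langle W(T),\Phi_0\rangle_\HH=\eps e^{-\lambda T}\|\Phi_0\|_\HH^2+o(\eps)$. This is not zero for small $\eps$. \qed

\section{Flattening of the plate}\label{s5}

A large solution may lose its regularity in a short time, so the plate has to be flattened quickly. This is a vanishing viscosity problem. We treat it with a boundary layer expansion of the type used in \cite{IS,CMS,LSZ} for fixed domains.

\begin{Proposition}\label{flat}
Under the assumptions of Theorem \ref{thmG}, some controlled strong solution reaches a state with $\eta=\partial_t\eta=0$ in an arbitrarily short time.
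\end{Proposition}

\begin{proof}
\emph{Step 1: stopping the plate.} Take $\vartheta\in C_c^\infty([0,1))$ with $\vartheta(0)=0$ and $\vartheta'(0)=1$. For small $\tau$, consider the motion $\eta=\eta^0+\tau\vartheta(t/\tau)\eta^1$ on $[0,2\tau]$. Apply Lemma \ref{H1} with $\mu=1$ and $U^a=\nabla q$. Then $\cR=0$. The constant $C$ and $[g]$ are bounded uniformly in $\tau$, because $\partial_{tt}\eta$ is bounded in $L^1(C^m)$ for each $m$. So the solution is strong on $[0,2\tau]$ for small $\tau$. On $[\tau,2\tau]$ the plate rests at $\eta^0$. Hence $U^*=U(2\tau)$ is smooth and satisfies \eqref{navier}. We restart the clock.

\emph{Step 2: scaling.} Let $\overline\eta(t)=\vartheta_1(t)\eta^0$ on $[0,2]$, where $\vartheta_1$ is smooth, $0\leq\vartheta_1\leq1$, $\vartheta_1=1$ on $[0,1]$ and $\vartheta_1=0$ near $2$. We impose the motion $\overline\eta(t/\mu)$ on $[0,2\mu]$, with $\mu=\kappa^2$ small. The field $\mu U(\mu t)$, still written $U$, solves the problem of Lemma \ref{H1} for the motion $\overline\eta$ and the datum $\kappa^2U^*$. We must show that it is strong on $[0,2]$.

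\emph{Step 3: an approximate solution.} Let $u^0=\nabla q$ be the potential flow of $\overline\eta$. Let $d(t,x)$ be smooth, positive in the fluid, and equal to the distance to the boundary in a collar transported by $u^0$. We have $(\partial_t+u^0\cdot\nabla)d=c\,d$ with $c$ smooth.

A \emph{profile} is a function $a(t,x)+b(t,x,d/\kappa)$, with $a$ and $b$ smooth and independent of $\kappa$. We require that $b(t,x,z)$ is supported in the collar and decays rapidly, with all derivatives, as $z\to\infty$. Let $O_j$ denote any finite sum of terms $\kappa^i\times$profile with $i\geq j$. Then $O_iO_j=O_{i+j}$ and $\nabla O_j=O_{j-1}$.

Call a field $Z=O_0$ \emph{admissible} if it is solenoidal and tangent, and $Z\cdot\nabla d=a\,d+O_1$ with $a$ smooth. Since $d=\kappa z$, the operators $\partial_t+u^0\cdot\nabla$ and $Z\cdot\nabla$ preserve the class $O_j$. So does $\kappa^2\Delta$.

Let $Z^*(t)$ be the field whose transform \eqref{chg} is constant in time, with $Z^*(0)=U^*$. It is admissible. We claim that for $j=1,\dots,4$ there is a field
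$$
U^a=u^0+\kappa^2Z^*+\sum_{1\leq i<j}\kappa^iZ_i,
$$
with each $Z_i$ admissible and zero for $t\leq1$, and a pressure, whose residuals satisfy $\cR=O_j$ and $g=O_{j-1}$.

This is clear for $j=1$. Assume it for some $j\leq3$, and write $\cR=\kappa^j(a+b)+O_{j+1}$ and $g=\kappa^{j-1}g_0+O_j$. For $t\leq1$, the only residual term is $\kappa^4((U^*\cdot\nabla)U^*-\nu\Delta U^*)$. So $a,b,g_0$ vanish there. We solve two problems with zero data for $t\leq1$. The first is
$$
\partial_tY+(u^0\cdot\nabla)Y+(Y\cdot\nabla)u^0+\nabla\pi=-a,\qquad\nabla\cdot Y=0,\qquad Y\cdot n=0 .
$$
For this, solve the transport equation without $\pi$ and apply the Leray projection. This works because $\nabla u^0$ is symmetric, so the transport operator maps gradients to gradients. The second problem, for $z>0$, is
\begin{gather*}
\partial_tB+(u^0\cdot\nabla_x)B+cz\,\partial_zB+(B\cdot\nabla)u^0-\nu\partial_z^2B+\partial_z\varpi\,\nabla d=-b,\\
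B\cdot\nabla d=0,\qquad\nu\partial_zB|_{z=0}=g_0 .
\end{gather*}
Here $g_0$ is extended to a field supported in the collar and orthogonal to $\nabla d$. Consider the components orthogonal to $\nabla d$ along a trajectory of $u^0$. A linear change of unknown, a dilation in $z$ and a change of time reduce them to heat equations on a half-line with Neumann data. Thus $B$ is smooth and rapidly decaying. The component along $\nabla d$ then defines $\varpi$, by integration from $z=\infty$.

Let $\mathcal A=\nabla d\times\int_z^\infty B$, so that $\nabla d\times\partial_z\mathcal A=B$. Set
$$
Z_j=Y+\kappa\curl\big[\mathcal A(t,x,d/\kappa)\big]-\kappa\nabla\varphi=Y+B+\kappa(\curl_x\mathcal A-\nabla\varphi),
$$
where $\varphi$ is harmonic and $\partial_n\varphi=n\cdot\curl_x\mathcal A|_{z=0}$. This Neumann problem is solvable because a curl has zero flux. The field $Z_j$ is admissible. We add $\kappa^jZ_j$ to $U^a$, and $\kappa^j\pi+\kappa^{j+1}\varpi$ to the pressure. By the rules above, $\cR$ changes by $-\kappa^j(a+b)+O_{j+1}$. Since $n=-\nabla d$, the residual $g$ changes by $-\kappa^{j-1}\nu\partial_zB|_{z=0}+O_j$. The claim follows.

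\emph{Step 4: the remainder.} For $j=4$ we have
$$
U^a(0)=U(0),\qquad\|U^a(t)\|_{W^{1,\infty}}\leq C,\qquad\|\cR\|\leq C\mu^2,\qquad[g]\leq C\mu^{3/2}.
$$
Let $w=U-U^a$ and $y=\|w\|_{H^1}^2$. The energy identity and Korn's inequality give $\frac d{dt}\|w\|^2+C^{-1}\mu y\leq C\|w\|^2+C\mu^4$. Hence $\int_0^ty\leq C\mu^3$ as long as the solution exists. Now \eqref{H1est} yields
$$
\sup_{[0,t]}y\leq C\mu^2+C\big(\sup_{[0,t]}y\big)^2 .
$$
As $y(0)=0$, a continuity argument gives $y\leq2C\mu^2$ for small $\mu$. So the solution is strong on $[0,2]$.
\end{proof}

\section{Thin blades and alternating projections}\label{s6}

Let $\HH_0$ be the space of solenoidal tangent fields in $L^2(\Omega)^3$, and let $\VV_0=\HH_0\cap H^1(\Omega)^3$. For $i=1,2$, let $\PP_i$ be the orthogonal projection onto $\{\phi\in\HH_0\,;\,\phi_i=0\}$. Concretely, $\PP_1$ erases the first component and applies the two-dimensional Leray projection in each section $x_1=\text{const}$. Hence each $\PP_i$ is bounded on $\VV_0$ and commutes with $\partial_1$ and $\partial_2$.

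For $U^0,U^1\in\VV_0$, we write $U^0\rightsquigarrow U^1$ if the following holds for every $\sigma>0$. There is a motion of duration $T_1\leq\sigma$, vanishing near $t=0$ and $t=T_1$, for which the solution starting from $U^0$ is strong and $\|U(T_1)-U^1\|_{H^1}\leq\sigma$.

\begin{Proposition}\label{proj}
For every $U^0\in\VV_0$ and $i=1,2$, we have $U^0\rightsquigarrow\PP_iU^0$.
\end{Proposition}

By symmetry we only treat $i=1$. Let $\eps=L_1/(2m)$, with $m$ a large integer. A \emph{comb} is a smooth, even, $2\eps$-periodic function $h(x_1)$ with $\eps\leq h\leq3/2$, which is nondecreasing on $[0,\eps]$ and constant on $[\eps/2,\eps]$. Put
$$
\Omega_h=\Omega(h-1),\qquad G_h=\{(x_1,x_3)\ ;\ 0<x_1<\eps,\ 0<x_3<h(x_1)\}.
$$
For $j\geq0$, let $B_j$ be the disc inscribed in $(\eps/2,\eps)\times(j\eps,(j+\frac12)\eps)$. For a function $w$ on $\Omega_h$, define
\begin{gather*}
\partial_1^\eps w=\frac{w(\cdot+2\eps e_1)-w}{2\eps},\qquad\|w\|_*^2=\|\nabla w\|^2+\eps^{-2}\|w\|^2,\\
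E(w)=\sum_{\partial}\|\partial w\|^2,\qquad E_*(w)=\sum_{\partial}\|\partial w\|_*^2,\qquad\text{where }\partial\in\{\Id,\partial_1^\eps,\partial_2,\partial_1^\eps\partial_2\}.
\end{gather*}

\begin{Lemma}\label{comb}
The set $G_h$ is star-shaped with respect to $B_0$. With $C$ independent of $\eps$ and of the comb, every vector field on $\Omega_h$ satisfies
\begin{gather}
\|w\|_*^2\leq C\big(\|D(w)\|^2+\eps^{-2}\|w\|^2\big),\qquad\|w\|_{L^6}\leq C\|w\|_*,\qquad\|w\|^2_{L^2_{x_2}L^4_{x_1,x_3}}\leq C\|w\|\|w\|_*,\label{c1}\\
E(w\otimes w)\leq C\eps\,E(w)E_*(w),\qquad\|w\|^4_{L^\infty_{x_2}L^4_{x_1,x_3}}\leq CE(w)E_*(w).\label{c2}
\end{gather}
\end{Lemma}

\begin{proof}
Let $x\in G_h$ and $x'\in B_j$, and suppose that $j=0$ or $x_3>(j+\frac12)\eps$. At each abscissa of the segment $[x,x']$ we have $h\geq h(x_1)>\max(x_3,x_3')$. So the segment lies in $G_h$. For $j=0$ this is the first assertion.

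Let $G^j$ be the union of these segments over all such $x$ with $x_3<(j+2)\eps$. The nonempty sets $G^j$ cover $G_h$ and overlap at most twice. Each has diameter at most $3\eps$ and is star-shaped with respect to $B_j$. Their products with $x_2$-intervals of length between $\eps$ and $2\eps$ have the analogous properties. On such sets, after rescaling, the constants in the inequalities of Korn \cite{KO}, Sobolev and Ladyzhenskaya are uniform. Summing gives \eqref{c1}.

Let $\Sigma_l$, $l\in\mathbb Z/m\mathbb Z$, be the period cells of the section $x_2=\text{const}$. The same summation gives
$$
Q:=\sum_\partial\sum_l\int\|\partial w(\cdot,x_2)\|^2_{L^4(\Sigma_l)}\,dx_2\leq C\big(E(w)E_*(w)\big)^{1/2}.
$$
Regard $w$ as a function of $(l,x_2)$ with values in $L^4(\Sigma_0)$. The one-dimensional Sobolev inequalities are
$$
\max_l\|w\|_{L^4}^2\leq C\eps\sum_l\big(\|w\|_{L^4}^2+\|\partial_1^\eps w\|_{L^4}^2\big),\qquad
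\sup_{x_2}\|w\|_{L^4}^2\leq C\int\big(\|w\|_{L^4}^2+\|\partial_2w\|_{L^4}^2\big)dx_2 .
$$
Expand $\partial(w\otimes w)$ by Leibniz's rule. In each term, and for each of the variables $l$ and $x_2$, one factor is not differentiated in that variable. We bound that factor by its supremum in that variable. This gives $E(w\otimes w)\leq C\eps Q^2$. The second Sobolev inequality also gives $\|w\|^2_{L^\infty_{x_2}L^4_{x_1,x_3}}\leq CQ$.
\end{proof}

The next lemma inserts the blades, in any prescribed time, with a wall velocity whose extension is as small as we wish.

\begin{Lemma}\label{blade}
Fix $\eps$ and $\tau>0$. For all small $R>0$, there are a smooth family of combs $h(t)$, $0\leq t\leq\tau$, of mean $1$, and a field $V(t)$ on $\Omega_{h(t)}$ with the following properties.
\begin{itemize}
\item[(i)] $h(0)=1$, $h(\tau,0)=\eps$, and $1\leq h\leq1+CR/\eps$ for $R\leq x_1\leq\eps$. Both $\partial_th$ and $V$ vanish near $t=0$ and $t=\tau$.
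\item[(ii)] $V$ is solenoidal, $2\eps$-periodic in $x_1$, independent of $x_2$, and equal to $\cT\partial_th$ on the boundary.
\item[(iii)] $\|V\|_{L^\infty(H^1)}+\|\partial_tV\|_{L^2(L^{4/3})}\to0$ as $R\to0$.
\end{itemize}
\end{Lemma}

\begin{proof}
We work in the variables $(x_1,x_3)$, with $R<\eps/4$. Constants may depend on $\eps$ and $\tau$. Let $\chi$ be a smooth radial nonincreasing function on $\RR^2$ with
$$
\chi=1\ \text{ for }|x|\leq R^2,\qquad\chi=0\ \text{ for }|x|\geq R,\qquad|\nabla\chi|\leq\frac{C}{|\log R|\max(|x|,R^2)} .
$$
Then $\|\chi\|_{H^1}\to0$ as $R\to0$.

\emph{The motion.} Let $z(t)$ be smooth and nonincreasing, equal to $1$ near $0$ and to $\eps$ near $\tau$. It is the height of the tip. Put $F(t,x_1,x_3)=z'(t)\chi(x_1,x_3-z(t))$. For $|x_1|\leq\eps$, solve
$$
\partial_th^\flat=F(t,x_1,h^\flat),\qquad h^\flat(0,x_1)=1 .
$$
Then $h^\flat(t,0)=z(t)$, and $h^\flat=1$ for $|x_1|\geq R$. Since $F$ is even in $x_1$ and nondecreasing in $|x_1|$, so is $h^\flat$.

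To restore the volume, fix a smooth even $b$ which vanishes on $[0,\eps/4]$, is nondecreasing on $[0,\eps]$, is constant on $[\eps/2,\eps]$, and has $\int_0^\eps b=1$. Set
$$
h=h^\flat+\lambda(t)b(x_1),\qquad\lambda(t)=\int_0^\eps(1-h^\flat)\,dx_1\in[0,R],
$$
and extend periodically. This is a comb of mean $1$ with the properties stated in (i).

We need a bound on the acceleration. The relative height $y=h^\flat-z\geq0$ satisfies $\partial_ty=|z'|(1-\chi(x_1,y))\geq0$. So $\chi(x_1,y(t,x_1))$ is monotone in $t$. From
$$
\partial_{tt}h^\flat=z''\chi(x_1,y)+z'\,\partial_t\big[\chi(x_1,y)\big]
$$
we get $\|\partial_{tt}h^\flat\|_{L^1(L^1)}\leq CR$. The bound on $\nabla\chi$, used with $|x|\geq|x_1|$, gives $\|\partial_{tt}h^\flat\|_{L^\infty(L^1)}\leq C$. Therefore
\begin{equation}\label{acc}
\|\lambda'\|_{L^\infty}+\|\lambda''\|_{L^2}+\|\partial_{tt}h\|_{L^2(0,\tau;L^1(0,\eps))}\leq C\sqrt R .
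\end{equation}

\emph{The extension.} Let $\vartheta(x_3)$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. The function $Z=F+\lambda'b\,\vartheta$ equals $\partial_th$ on the plate and vanishes near $\Gamma_0$. On the rectangle $(0,\eps)\times(0,2)$,
$$
\|Z\|_{L^\infty(H^1)}+\|\partial_tZ\|_{L^2(L^2)}\to0 .
$$
Let $f=1_{G_h}\partial_3Z$. Its integral is $\int_0^\eps\partial_th=0$.

Let $\mathcal B$ be the Bogovski\u\i{} integral operator associated with the disc $B_0$. We use the following properties \cite{CM}, for data supported in a fixed bounded set. Its kernel is $O(|x-x'|^{-1})$, so it maps finite measures to $L^{4/3}$. It maps $L^2(\RR^2)$ to $H^1(\RR^2)$ and $H^{-1}(\RR^2)$ to $L^2(\RR^2)$. If $f$ has zero mean and is supported in $\overline G$, with $G$ star-shaped with respect to $B_0$, then $\nabla\cdot\mathcal Bf=f$ and $\mathcal Bf$ is supported in $\overline G$. Note that $\mathcal B$ depends neither on $t$ nor on $R$.

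Put $V=Ze_3-\mathcal Bf$ in $G_h$. As $\mathcal Bf$ has zero trace on $\partial G_h$, reflection and periodicity extend $V$ to a field satisfying (ii). Also $\|V\|_{L^\infty(H^1)}\to0$. Finally, $\partial_{tt}h=(\partial_tZ+\partial_th\,\partial_3Z)|_{x_3=h}$, and hence, in the sense of distributions,
$$
\partial_tf=\partial_3\big(1_{G_h}\partial_tZ\big)+1_{(0,\eps)}(x_1)\,\partial_{tt}h\ \delta_{\{x_3=h(t,x_1)\}} .
$$
The first term tends to $0$ in $L^2(H^{-1})$. The mass of the second tends to $0$ in $L^2(0,\tau)$, by \eqref{acc}. So $\partial_t\mathcal Bf\to0$ in $L^2(L^{4/3})$.
\end{proof}

A \emph{stroke} with parameters $(\eps,\tau,\tau_1,R)$ is the following motion $\eta=h-1$, of duration $T_1=2\tau+\tau_1$. We perform the motion of Lemma \ref{blade}, keep the plate still for a time $\tau_1$, and perform the first motion backwards. We set $V=0$ during the pause and $V(t)=-V(T_1-t)$ afterwards.

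\begin{Lemma}\label{strong}
Let $U^0\in\VV_0\cap H^2(\Omega)^3$. There exist $M,\eps_0>0$ with the following property. If $\eps\leq\eps_0$, if $\tau,\tau_1\leq\eps^2$, and if $R$ is small enough in terms of these, then the solution is strong during the whole stroke, and $w=U-V$ satisfies
\begin{equation}\label{Mbound}
\sup_{[0,T_1]}E(w)+\int_0^{T_1}E_*(w)\leq M .
\end{equation}
Moreover $\|U(T_1)\|^2\leq\|U(\tau+\tau_1)\|^2+o(1)$ as $R\to0$.
\end{Lemma}

\begin{proof}
The field $w$ is solenoidal and tangent, and equals $U-\cT\partial_t\eta$ on the boundary. For every solenoidal tangent $\phi\in H^1$,
$$
\int(\partial_tw+(V\cdot\nabla)w)\cdot\phi+\fa(w,\phi)=\int w\otimes w:\nabla\phi-\int(w\cdot\nabla)V\cdot\phi-\Lambda(\phi),
$$
where $\Lambda(\phi)=\int(\partial_tV+(V\cdot\nabla)V)\cdot\phi+2\nu\int D(V):D(\phi)$. By \eqref{c1} and Lemma \ref{blade}, as $R\to0$,
$$
|\Lambda(\phi)|\leq\varrho(t)\|\phi\|_*\ \text{ with }\|\varrho\|_{L^2}=o(1),\qquad\int|\phi|^2|\nabla V|\leq o(1)\|\phi\|_*^2 .
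$$
For the second bound we used that $V$ does not depend on $x_2$.

The domain, $V$ and $\Lambda$ are invariant under translation by $2\eps e_1$ and under all translations in $x_2$. We may therefore apply each of the four operators $\partial$ to the equation, using difference quotients for $\partial_2$, and test with $\partial w$. Since $V$ transports the boundary, we get
\begin{equation}\label{en}
\frac12\frac d{dt}\|\partial w\|^2+\fa(\partial w,\partial w)=\int\partial(w\otimes w):\nabla\partial w-\int(\partial w\cdot\nabla)V\cdot\partial w-1_{\{\partial=\Id\}}\Lambda(w).
\end{equation}
Write $E=E(w)$ and $E_*=E_*(w)$. Summing and using Lemma \ref{comb}, we find
$$
E'+cE_*\leq C\eps^{-2}E+\big(C\eps^{1/2}E^{1/2}+o(1)\big)E_*+C\varrho^2,
$$
with $c,C$ independent of the stroke. Now $T_1\leq3\eps^2$ and $E(0)\leq C\|U^0\|_{H^2}^2$. As long as the bracket is at most $c/2$, Gronwall's lemma gives \eqref{Mbound} with $M=C'(1+\|U^0\|_{H^2}^2)$. If $C\eps_0^{1/2}M^{1/2}\leq c/4$ and $R$ is small, this condition persists, by continuity. By \eqref{c2}, the criterion \eqref{crit} holds, so the solution remains strong.

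For $\partial=\Id$, the first term on the right of \eqref{en} vanishes. The other two have time integral $o(1)$. This proves the last assertion.
\end{proof}

We now identify the effect of a stroke.

\begin{Lemma}\label{limit}
Let $U^0\in\VV_0\cap H^2(\Omega)^3$. There is a sequence of strokes, with durations tending to $0$ and with strong solutions, whose final velocities converge to $\PP_1U^0$ in $L^2$ and satisfy $\|\partial_2U(T_1)\|^2\leq M$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the slit domain.} Let
$$
\Omega^\eps=\Omega\setminus\{x_1\in2\eps\mathbb Z,\ x_3\geq\eps\}.
$$
Let $\mathcal C_\eps$ be the space of solenoidal fields in $C_c^\infty(\Omega^\eps)^3$, and let $\QQ_\eps$ be the orthogonal projection onto its closure in $L^2$. By de Rham's theorem, $\ker\QQ_\eps=\nabla H^1(\Omega^\eps)$. We claim that
\begin{equation}\label{QP}
\QQ_\eps U^0\to\PP_1U^0\quad\text{in }L^2\quad\text{as }\eps\to0 .
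\end{equation}
Integrating on the sections $x_1=\text{const}$ shows that the range of $\PP_1$ is orthogonal to $\ker\QQ_\eps$. So $\PP_1\QQ_\eps=\PP_1$. Next, let $\varphi\in C_c^\infty(\Omega)$. For small $\eps$, the function $(x_1\bmod2\eps)\varphi$ lies in $H^1(\Omega^\eps)$, and its gradient is $\varphi e_1+O(\eps)$. Hence every weak limit of $\QQ_\eps U^0$ belongs to $\HH_0$ and has zero first component. It must equal $\PP_1U^0$. Since $\|\QQ_\eps U^0\|^2=\langle\QQ_\eps U^0,U^0\rangle$, the convergence is strong.

\emph{Step 2: choice of the parameters.} Fix $\eps\leq\eps_0$. From now on, $C$ may depend on $M$ but not on $\eps$. The support of any $\phi\in\mathcal C_\eps$ stays inside the fluid if $R$ is small. Then \eqref{fluid} gives
\begin{equation}\label{test}
\Big|\frac d{dt}\int U\cdot\phi\Big|=\Big|\int U\cdot\big(\nu\Delta\phi+(U\cdot\nabla)\phi\big)\Big|\leq C\|\phi\|_{C^2}.
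\end{equation}
Choose $\phi\in\mathcal C_\eps$ with $\|\phi-\QQ_\eps U^0\|\leq\eps$, and then $\tau_1\leq\eps^2$ with $\tau_1\|\phi\|_{C^2}\leq\eps$. Keeping $\eps$ and $\tau_1$ fixed, let $\tau\to0$ along a sequence. For each $\tau$, take $R$ so small that Lemma \ref{strong} applies, and that $R$, the norms in Lemma \ref{blade}(iii) and the term $o(1)$ in Lemma \ref{strong} are at most $\tau$. The limits in Steps 2 and 3 are taken along this sequence. From \eqref{test},
\begin{equation}\label{lower}
\liminf\,\langle U(T_1),\QQ_\eps U^0\rangle\geq\|\QQ_\eps U^0\|^2-C\eps .
\end{equation}

\emph{Step 3: dissipation during the pause.} Let $\mathcal S(t)$ be the Stokes semigroup of the form $\fa$ on the fixed domain $\Omega_{h(\tau)}$. It is self-adjoint and contractive. Put
$$
\psi_\tau=\mathcal S(2\tau_1)U(\tau),\qquad A_\tau=\|\mathcal S(\tau_1)U(\tau)\| .
$$
Then $A_\tau^2=\langle U(\tau),\psi_\tau\rangle$, $\|\psi_\tau\|\leq A_\tau$ and $\fa(\psi_\tau,\psi_\tau)\leq M/\tau_1$. Extend all fields by zero. By \eqref{c1}, the fields $\psi_\tau$ are bounded in $L^6$, and eventually bounded in $H^1$ on each compact subset of $\Omega^\eps$. Also $|\Omega_{h(\tau)}\setminus\Omega|\to0$. So every subsequence has a further subsequence converging in $L^2$ to some $\psi$ supported in $\overline\Omega$.

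Let $q\in H^1(\Omega^\eps)$, reflected evenly across $x_3=1$. Since $h(\tau,0)=\eps$, the slits lie outside $\Omega_{h(\tau)}$. Thus $q\in H^1(\Omega_{h(\tau)})$ and $\int\psi_\tau\cdot\nabla q=0$. In the limit, $\psi=\QQ_\eps\psi$. By \eqref{test} and density, $\langle U(\tau),\psi\rangle\to\langle U^0,\psi\rangle$. Therefore
$$
A_\tau^2\to\langle\QQ_\eps U^0,\psi\rangle\leq\|\QQ_\eps U^0\|\,\lim A_\tau .
$$
This shows that $\limsup A_\tau\leq\|\QQ_\eps U^0\|$ along the whole sequence.

During the pause, $e=U-\mathcal S(t-\tau)U(\tau)$ satisfies $\frac12\frac d{dt}\|e\|^2+\fa(e,e)=\int U\otimes U:\nabla e$. Using \eqref{c1}, \eqref{c2}, \eqref{Mbound} and $\tau_1\leq\eps^2$, we get
$$
\|e(\tau+\tau_1)\|^2\leq C\int_\tau^{\tau+\tau_1}\|U\otimes U\|^2\leq C\eps .
$$
With the last assertion of Lemma \ref{strong}, this gives
\begin{equation}\label{upper}
\limsup\|U(T_1)\|\leq\|\QQ_\eps U^0\|+C\eps^{1/2}.
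\end{equation}
By \eqref{lower} and \eqref{upper}, $\limsup\|U(T_1)-\QQ_\eps U^0\|^2\leq C\eps^{1/2}$. It remains to let $\eps\to0$ and to use \eqref{QP}. The bound on $\partial_2U(T_1)$ is part of \eqref{Mbound}.
\end{proof}

The last lemma upgrades this convergence to $H^1$.

\begin{Lemma}\label{relax}
Let $\overline U{}^0,U_j^0\in\VV_0$. Assume that $U_j^0\to\overline U{}^0$ in $L^2$ and that $\|\partial_2U_j^0\|$ is bounded. Let $\sigma>0$. For large $j$, the solution $U_j$ with $\eta=0$ and datum $U_j^0$ is strong up to some time $t_j\leq\sigma$ at which $\|U_j(t_j)-\overline U{}^0\|_{H^1}\leq\sigma$.
\end{Lemma}

\begin{proof}
Take $t_*\leq\sigma$ so small that the solution $\overline U$ with datum $\overline U{}^0$ is strong on $[0,t_*]$ and stays within $\sigma/2$ of $\overline U{}^0$ in $H^1$. As long as $U_j$ exists and $t\leq t_*$, the energy estimate for the difference gives
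\begin{equation}\label{ws}
\int_0^t\|U_j-\overline U\|_{H^1}^2\leq C\|U_j^0-\overline U{}^0\|^2\to0 .
\end{equation}
Put $y=1+\|U_j\|^2+\|\partial_2U_j\|^2$ and $Y=\|U_j\|_{H^1}^2+\|\partial_2U_j\|_{H^1}^2$. We have
$$
\int|\nabla U_j||\partial_2U_j|^2\leq\|\nabla U_j\|_{L^\infty_{x_2}L^2_{x_1,x_3}}\|\partial_2U_j\|^2_{L^2_{x_2}L^4_{x_1,x_3}}\leq C\|U_j\|_{H^1}^{1/2}\,y^{1/2}Y^{3/4}.
$$
The energy identities for $U_j$ and $\partial_2U_j$ thus give $y'+cY\leq C(1+\|U_j\|_{H^1}^2)y^2$.

By \eqref{ws}, the integral of $1+\|U_j\|_{H^1}^2$ is as small as we wish if we first reduce $t_*$ and then take $j$ large. Since $y(0)$ is bounded uniformly in $j$, both $y$ and $\int Y$ stay bounded. As $\|U_j\|^4_{L^\infty_{x_2}L^4_{x_1,x_3}}\leq CyY$, the criterion \eqref{crit} shows that $U_j$ is strong on $[0,t_*]$. Then \eqref{ws} provides $t_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proj}]
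First keep $\eta=0$ for a short time. The velocity becomes smooth and remains close to $U^0$ in $H^1$. Its image under $\PP_1$ is then close to $\PP_1U^0$ in $H^1$. Apply Lemma \ref{limit} and then Lemma \ref{relax}.
\end{proof}

\subsection{Proof of Theorem \ref{thmG}}

By Proposition \ref{flat}, in a time less than $T/3$ we reach a state where the plate is flat and at rest. Let $U^1\in\VV_0$ be the fluid velocity at that time. Proposition \ref{proj} and the continuity of $\PP_1,\PP_2$ on $\VV_0$ give, by induction,
$$
U^1\rightsquigarrow(\PP_2\PP_1)^jU^1\qquad\text{for every }j\geq1 .
$$
So we can reach, in a time at most $1/j$, a velocity $U_j^0$ within $1/j$ of $(\PP_2\PP_1)^jU^1$ in $H^1$.

By von Neumann's theorem \cite{vN}, $(\PP_2\PP_1)^j$ converges strongly in $L^2$ to the projection onto the intersection of the two ranges. A field in this intersection has the form $\phi_3e_3$, with $\partial_3\phi_3=0$ and $\phi_3=0$ on $\Gamma_0$. So it is zero, and $U_j^0\to0$ in $L^2$. The projections commute with $\partial_2$, whence $\|\partial_2U_j^0\|\leq\|\partial_2U^1\|+1$. Lemma \ref{relax}, with $\overline U{}^0=0$, now shows that $U^1\rightsquigarrow0$.

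Before time $2T/3$ we therefore reach a state $(U,0,0)$ whose norm in $\VV$ is as small as we wish. Theorem \ref{thmL} drives it to zero in a further time $T/3$, after which we take $v=0$. The states of these finitely many strong solutions match at the junctions. Together they form a strong solution on $[0,T]$, with a control in $L^2((0,T)\times\omega)$, which satisfies \eqref{rest}. \qed

\end{document}
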